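\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Soft-label KNN-Shapley for a Whole Validation Set\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data Shapley scores each training point by its contribution to a model's validation accuracy. For the soft-label $K$-nearest neighbor (KNN) classifier, Wang and Jia compute all $N$ scores in $O(N\log N)$ time per validation point. With $M$ validation points the cost is at least $NM$, and the later exact algorithms for other KNN models share this cost.

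In this note, we replace the product $NM$ by a sum, at the price of a small, unbiased error. In any fixed dimension $d$, we compute all scores with root-mean-square error $\eps/N$ in expected time $\tO(N\eps^{-2d/(d+1)}+M\eps^{-2/(d+1)})$, for every $K$ and any number of classes. This holds for arbitrary data when $d\le2$, and for a random training/validation split of arbitrary data in general. With no assumption on the data, we determine up to a constant factor how many neighbors must be retrieved to reach $\ell_1$ error $\eps$. For a large validation set the answer is $\Theta(N\eps^{-2}\log^2(N/K))$. We also treat high dimension and all bounded KNN utilities, and we show that an exact near-linear algorithm, even on the line, would solve 3SUM in near-linear time.
\end{abstract}

\section{Introduction}

Data valuation asks how much each training point contributes to a learned model. A standard answer is the Shapley value (SV) \cite{shapley} of the game whose players are the training points and whose payoff is validation accuracy \cite{gz,jia-towards}. This value is expensive for most models, but Jia et al.\ \cite{jia-knn} found a recursion for KNN. Wang and Jia \cite{wj} changed the utility so that it equals the accuracy of the soft-label classifier on small subsets too. Their main theorem computes the resulting \emph{soft-label KNN-SV} in $O(N\log N)$ time for one validation point. Later work covers threshold neighbors \cite{threshold}, weighted classifiers \cite{weighted,duplication} and the Banzhaf value \cite{banzhaf}. Most recently, Lyu and Peng \cite{lp} obtained time near-linear in $N$ for weighted regression and weighted soft labels.

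All of these running times are \emph{per validation point}. If a fixed fraction of the data is held out, the total is quadratic, even in the plane, where the classifier itself runs in near-linear time. Both \cite{jia-knn} and \cite{wj} identify this bottleneck and propose keeping only $K^*$ neighbors of each validation point. Their error bound is of order $1/K^*$ per value. The values sum to at most $1$, however, so the meaningful scale is $1/N$, and the bound reaches this scale only when $K^*=\Omega(N)$. Restricting each game to a local set of players \cite{local} changes the quantity being computed. Running the exact recursion on a random sample of validation points gives a bound of $\tO(N^2/(K\eps^2))$ for error $\eps/N$. To our knowledge, no subquadratic algorithm with this accuracy was known for constant $K$.

In this note, we give a near-linear one (Theorem~\ref{thm:main}). The starting point is that doubling the number of neighbors from $k$ to $2k$ changes the ranking-dependent part of the SV only on the $2k$ nearest points, and only by $O(1/k)$. Many validation points can thus be examined to a small depth and a few to a large depth. We prove that this is optimal for general data, logarithms included (Theorem~\ref{thm:probes}). In fixed dimension we also beat the Monte Carlo rate $\eps^{-2}$, by hashing validation points with similar rankings together.

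Several ideas come from elsewhere. The allocation of samples is multilevel Monte Carlo \cite{heinrich,giles}. Buchnik and Cohen \cite{bc} estimate sums over reverse ranks in graphs by sampling at all scales. Clarkson \cite{clarkson} exploits the exchangeability of queries and data in neighbor search. Our hash is an analogue of min-wise hashing \cite{broder}, and the exponent $2d/(d+1)$ is the one familiar from halfspace discrepancy \cite{discrepancy}.

\section{Background on KNN-Shapley}

\paragraph{The Shapley Value.}
Let $\I=\{1,\dots,N\}$ and $v:2^\I\to\R$. Put $\I$ in uniformly random order, and let $S_i$ be the set of indices before $i$. The Shapley value of $i$ is $\phi_i(v)=\E[v(S_i\cup\{i\})-v(S_i)]$. It is linear in $v$, and $\sum_i\phi_i(v)=v(\I)-v(\emptyset)$.

\paragraph{Soft-label KNN.}
The training points are $(x_i,y_i)_{i\in\I}$ and the validation points are $(z_t,y'_t)_{t=1}^M$. There are $C$ classes, and $1\le K<N$. Let $\pi_t(\ell)$ be the index of the $\ell$th nearest training point to $z_t$, with ties broken by index. Write $\rk_t=\pi_t^{-1}$ and $a^t_i=\ind[y_i=y'_t]$. For $S\ne\emptyset$, the utility $v_t(S)$ is the mean of $a^t_i$ over the $\min(K,|S|)$ points of $S$ nearest to $z_t$, and $v_t(\emptyset)=1/C$. Our target is the vector
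\[
\phi=\frac1M\sum_{t=1}^M\phi(v_t)\in\R^N .
\]

\paragraph{Conventions.}
Arithmetic operations have unit cost, as do distance evaluations in an abstract metric space. Throughout, $0<\eps\le1$. We call $\hphi$ an \emph{$\eps$-estimate} if
\[
\E\hphi=\phi\qquad\text{and}\qquad\E\norm{\hphi-\phi}_2^2\le\eps^2/N,
\]
where the expectation is over the algorithm's randomness alone. The root-mean-square error per value is then at most $\eps/N$, and $\E\norm{\hphi-\phi}_1\le\eps$.

The data form a \emph{random split} if the validation features are a uniformly random $M$-subset of an arbitrary pool of $N+M$ points, and the rest are the training features. The labels are arbitrary. This covers random hold-out, and it covers i.i.d.\ samples after conditioning on the pool.

Below, $b$ measures the precision of the features. The notation $\tO$ hides factors polynomial in $b$ and $\log(NM/\eps)$, and constants that depend on a fixed dimension. It hides no dependence on $K$ or $C$.

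\section{Valuing Data for a Whole Validation Set}

We first recall the main theorem of \cite{wj}. We state it in the unrolled form that appears in the proof of their Theorem~3.

\begin{theorem}[Wang and Jia \cite{wj}]\label{thm:wj}
Let $H_K=\sum_{j=1}^K1/j$ and $\bar a^t=\frac1N\sum_ia^t_i$. Then
\[
\phi_i(v_t)=\frac{(H_K-1)(a^t_i-\bar a^t)}{N-1}-\frac1{CN}+\frac{a^t_i}{\max(K,\rk_t(i))}-\sum_{\ell=\max(K,\rk_t(i))+1}^N\frac{a^t_{\pi_t(\ell)}}{\ell(\ell-1)} .
\]
In particular, $\phi$ can be computed in $O(MN\log N)$ time.
\end{theorem}

Our main result estimates the same vector, defined by the true distances, without visiting all $NM$ pairs.

\begin{theorem}\label{thm:main}
Suppose that the $N+M$ feature points are distinct.
\begin{enumerate}
\item[(a)] Let the features lie in $\{0,\dots,2^b\}^d$, with $d$ fixed and the Euclidean distance. If $d\le2$, or if the data form a random split, an $\eps$-estimate of $\phi$ can be computed in expected time
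\[
\tO\bigl(N\eps^{-2d/(d+1)}+M\eps^{-2/(d+1)}\bigr).
\]
\item[(b)] Let the features lie in a metric space of fixed doubling dimension, with ratio at most $2^b$ between their largest and smallest distances. If the data form a random split, then for any $\delta\in(0,1)$ one can compute, in expected time $\tO(M+N\eps^{-2}\log(2/\delta))$, an unbiased $\hphi$ such that
\[
\Pr\bigl[\norm{\hphi-\phi}_\infty\le\eps/N\bigr]\ge1-\delta .
\]
\end{enumerate}
The error guarantees hold for every split. Only the running time is averaged over the split.
\end{theorem}

For $M=\Theta(N)$, part (a) takes time $\tO(N/\eps)$ on the line and $\tO(N/\eps^{4/3})$ in the plane. In every fixed dimension it is still truly subquadratic at $\eps=N^{-1/2}$. Part (b) uses the same norm as the truncation bound of \cite{wj}. With work $\tO(NK^*)$, it lowers that bound from order $1/K^*$ to $1/(N\sqrt{K^*})$.

The next theorem explains why we allow an error. In 3SUM, one is given three sets of $n$ integers of polynomial size and asks whether a number in the third set is the sum of one from each of the other two.

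\begin{theorem}\label{thm:3sum}
Suppose that for $d=K=1$, $C=2$, $M\le N$ and $b=O(\log N)$, the vector $\phi$ can be computed with expected $\ell_1$ error $N^{-5}$ in time $f(N)$. Then 3SUM has a bounded-error algorithm with running time $O(f(3n)+n)$.
\end{theorem}

Although 3SUM is now known to be truly subquadratic \cite{avw}, the best exponents we know of exceed $1.9$ \cite{3sum}. An exact near-linear algorithm for $\phi$, or polylogarithmic dependence on $1/\eps$ in Theorem~\ref{thm:main}(a), would bring that exponent down to $1$.

\section{Multilevel Approximation for Soft-label KNN-SV}

\subsection{Approximating Soft-label KNN-SV with the Fewest Neighbors}\label{sec:levels}

Let $L=\lceil\log_2(N/K)\rceil$ and $k_j=\min(2^jK,N)$ for $0\le j\le L$. At \emph{level} $j\ge1$ we write $k=k_{j-1}$ and $r=k_j$, so that $k<r\le2k$. For an ordering $\pi$ of $\I$ and $a\in\R^N$, define
\[
\Delta^{(j)}_i(\pi,a)=\sum_{\ell=\max(k,\pi^{-1}(i))+1}^{r}\frac{a_i-a_{\pi(\ell)}}{\ell(\ell-1)} .
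\]
We drop the superscript when the level is clear. The vector $\Delta(\pi,a)$ is linear in $a$ and is supported on $\pi(1),\dots,\pi(r)$. It can be computed from these $r$ indices in $O(r)$ time by suffix sums. Since $1/k-1/r\le1/r$, every $a\in[0,1]^N$ satisfies
\begin{equation}\label{eq:small}
\norm{\Delta(\pi,a)}_\infty\le1/r,\qquad\norm{\Delta(\pi,a)}_2^2\le1/r .
\end{equation}
Substituting $\frac1m=\frac1N+\sum_{\ell=m+1}^N\frac1{\ell(\ell-1)}$ with $m=\max(K,\rk_t(i))$ in Theorem~\ref{thm:wj} gives
\begin{equation}\label{eq:pair}
\phi_i(v_t)=\beta^t_i+\sum_{\ell>\max(K,\rk_t(i))}\frac{a^t_i-a^t_{\pi_t(\ell)}}{\ell(\ell-1)},
\qquad
\beta^t_i=\frac{(H_K-1)(a^t_i-\bar a^t)}{N-1}+\frac{a^t_i-1/C}{N}.
\end{equation}
The average $\beta=\frac1M\sum_t\beta^t$ is computed from the labels and the class counts in $\tO(N+M)$ time. Splitting the sum over $\ell$ into levels, we obtain
\begin{equation}\label{eq:levels}
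\phi=\beta+\sum_{j=1}^L\frac1M\sum_{t=1}^M\Delta^{(j)}(\pi_t,a^t).
\end{equation}

One term at level $j$ needs $r$ neighbors and has squared norm at most $1/r$. This suggests sampling a number of validation points proportional to $1/r$. To measure the cost independently of any search structure, let the labels be free, and let a \emph{probe} return one of $\pi_t(\ell)$, $\rk_t(i)$, or the distance from $z_t$ to $x_i$.

\begin{theorem}\label{thm:probes}
Let $\Lambda=2+\log_2\max\{1,\min(N/K,\,M\eps^2)\}$ and
\[
P^*=\min\{NM,\;N\Lambda^2/\eps^2\}.
\]
\begin{enumerate}
\item[(a)] For any data and any distance, an $\eps$-estimate can be computed from lists of nearest neighbors of total length at most $5P^*$, with $\tO(P^*+N+M)$ further operations.
\item[(b)] Let $C=2$, $N\ge300K$, $M\ge43200$ and $\eps\le1/12$. Every adaptive randomized algorithm with $\E\norm{\hphi-\phi}_1\le\eps$ on all inputs with features in $\R^N$ makes $\Omega(P^*)$ probes in the worst case.
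\end{enumerate}
\end{theorem}

Part (a) works with any neighbor search structure. For example, fix $d\ge3$ and $\eta>0$, and let $p=\lceil d/2\rceil$. For $N\le m\le N^p$, Agarwal and Matou\v{s}ek \cite{am} report $r$ nearest neighbors in $\tO(N/m^{1/p}+r)$ time after $O(m^{1+\eta})$ preprocessing. Take $M=\Theta(N)$ and $m=N^{2p/(p+1)}$. On \emph{arbitrary} data without tied distances, we then obtain an $\eps$-estimate in time $\tO(N^{2-2/(p+1)+2\eta}+N/\eps^2)$.

\subsection{Finding and Hashing Neighbors in Low Dimension}

Theorem~\ref{thm:main} needs two more ingredients. The first makes neighbor lists cheap. An \emph{$r$-cover} is a partition of $\{1,\dots,M\}$ into groups $G$ of size at most $\lceil rM/N\rceil$, together with sets $U_G\subseteq\I$ such that $U_G$ contains $\pi_t(1),\dots,\pi_t(r)$ for every $t\in G$. The cover has \emph{overhead} $\omega$ if $\sum_G|U_G|\le\omega N$. It has \emph{depth} $\omega$ if every $i$ lies in $U_G$ for at most $\omega$ groups; this implies overhead $\omega$. In the settings of Theorem~\ref{thm:main}, covers with small $\omega$ can be built in near-linear time (Lemma~\ref{lem:cover}).

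The second ingredient lowers the variance. We hash a validation point to its nearest neighbor in a random subset of $U_G$ with sampling rate $1/r$. Points that usually collide have nearly the same vector $\Delta$ (Lemma~\ref{lem:stable}). In fixed dimension, many such hashes together still create only polynomially many buckets (Lemma~\ref{lem:count}). Algorithm~\ref{alg} samples within these buckets. It uses the ranking of one member of each block as a control variate, so the running time does not depend on the number of classes.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{an integer $s\ge1$, and a $k_j$-cover for each level $j$.}
$\hphi\leftarrow\beta$.\;
\For{each level $j$, with $r=k_j$, and each group $G$ of its cover}{
Set $m=\lfloor s^{1/d}r/|U_G|\rfloor$ for Theorem~\ref{thm:main}(a), and $m=0$ for Theorem~\ref{thm:main}(b).\;
Draw independent sets $R_1,\dots,R_m\subseteq U_G$, each keeping every index independently with probability $1/r$.\;
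For $t\in G$, let the \emph{signature} of $t$ list the nearest neighbor of $z_t$ in each nonempty $R_h$.\;
Cut each class of equal signatures into blocks of size $\lceil|G|/s\rceil$, with at most one smaller block per class.\;
\For{each block $B$}{
Let $u$ be the first element of $B$, and draw $\tau\in B$ uniformly.\;
Find the $r$ nearest neighbors of $z_u$ and of $z_\tau$ by sorting $U_G$.\;
$\hphi\leftarrow\hphi+\frac1M\Delta\bigl(\pi_u,\sum_{t\in B}a^t\bigr)+\frac{|B|}M\bigl(\Delta(\pi_\tau,a^\tau)-\Delta(\pi_u,a^\tau)\bigr)$.\;
}
}
\caption{Multilevel estimation of soft-label KNN-SV}\label{alg}
\end{algorithm}

\subsection{Finding Neighbors with LSH in High Dimension}

The locality-sensitive hashing (LSH) algorithm of \cite{wj} has an exponent that depends on the data, and it can take quadratic time. We obtain a worst-case exponent by letting the classifier rank its neighbors approximately. Call an ordering $\tilde\pi_t$ \emph{$c$-approximate} if $\norm{x_{\tilde\pi_t(\ell)}-z_t}\le c\,\norm{x_{\tilde\pi_t(\ell')}-z_t}$ whenever $\ell<\ell'$.

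\begin{theorem}\label{thm:lsh}
Fix $c>1$ and $\rho>1/c^2$. Let the features be arbitrary distinct points of $\{0,\dots,2^b\}^d$, for any $d$. There is an algorithm with expected time $\tO(M+d\log(2d)\,N^{1+\rho}/\eps^2)$ whose hash tables determine orderings $\tilde\pi_1,\dots,\tilde\pi_M$ with the following properties. With probability at least $1-1/N$, all of them are $c$-approximate. Given the tables, the output is an $\eps$-estimate of the soft-label KNN-SV defined by these orderings.
\end{theorem}

Unlike Theorems~\ref{thm:main} and~\ref{thm:probes}, this theorem values the approximate classifier. We do not claim that its values are close to those of the exact one.

\section{Extension: Weighted KNN, Hard Labels and Regression}

The multilevel argument does not need a closed form. It applies to any bounded utility of the $K$ nearest neighbors. This includes hard-label and soft-label classifiers with real weights and any number of classes, and weighted regression with any bounded loss.

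\begin{theorem}\label{thm:general}
Suppose that each $v_t(S)\in[0,1]$ depends only on the $\min(K,|S|)$ points of $S$ nearest to $z_t$. Then an $\eps$-estimate of $\phi$ can be computed with $O(K^2N\eps^{-2}\log^2N)$ probes and evaluations of utilities $v_t$ on sets of size at most $K$. In either setting of Theorem~\ref{thm:main}, the expected time apart from these evaluations is $\tO(M+K^2N/\eps^2)$.
\end{theorem}

\section{Conclusion}

We showed that in fixed dimension, soft-label KNN-SV for a whole held-out set can be estimated in near-linear time with error $\eps/N$ per value, and with a better dependence on $\eps$ than plain Monte Carlo. For general data we found the optimal number of probes. These results are theoretical, and we have not run experiments. We do not know whether the exponent $2d/(d+1)$ is optimal, or whether the exact values can be computed in truly subquadratic time in fixed dimension.

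\appendix
\section{Proofs}

\subsection{Proof for Theorem \ref{thm:main}}

For integer features, define the affine functions
\[
f_i(z)=\norm{x_i}^2-2\langle x_i,z\rangle+\frac{i}{N+1}.
\]
For each $t$ the numbers $f_i(z_t)$ are distinct, and their increasing order is $\pi_t$, including the tie-breaking rule.

\begin{lemma}\label{lem:cover}
(i) For integer features with $d\le2$, covers of overhead $O(1)$ for all levels can be built in $\tO(N+M)$ time.

(ii) In the metric setting of Theorem~\ref{thm:main}(b), covers for all levels can be built in $\tO(M+\omega N)$ time, where $\omega$ is their largest depth. Under a random split, $\E\omega^2=\tO(1)$.
\end{lemma}

\begin{proof}
(i) We may take $d=2$. We use shallow cuttings \cite{ct}: given $N$ planes in $\R^3$ and $r\le N$, one can compute in $O(N\log N)$ time $O(N/r)$ interior-disjoint vertical triangular prisms, unbounded below, that cover all points with at most $r$ planes below them. Each prism meets $O(r)$ planes, and these lists of planes are computed too.

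Apply this to the graphs of the $f_i$. A symbolic perturbation puts them in general position without changing any $\pi_t$. Assign $t$ to a prism whose projection contains $z_t$, by planar point location. That prism meets the $r$ lowest planes at $z_t$, so its list can serve as $U_G$. Cut the indices assigned to each prism into groups of size $\lceil rM/N\rceil$ and at most one smaller group. This gives $O(N/r)$ groups, each with $|U_G|=O(r)$.

(ii) Let $n=N+M$, and scale the smallest distance to $1$. We use navigating nets \cite{kl}. In fixed doubling dimension, one can build in $\tO(n)$ time sets $Y_0\supseteq\dots\supseteq Y_{b+1}$ with the following properties. The set $Y_0$ is the pool, and $Y_{b+1}$ is a single point. Points of $Y_h$ are at least $2^h$ apart. Each point of $Y_h$ has a parent in $Y_{h+1}$ within distance $2^{h+1}$. Each $y\in Y_{h+1}$ stores a list of the $O(1)$ points of $Y_h$ within distance $7\cdot2^{h+1}$. We insert the pool in random order, so that this structure is independent of the split.

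A \emph{cell} of height $h$ is the set of pool points with a given ancestor in $Y_h$, its center. All its points are within $2^{h+1}$ of the center. Fix a level, and call a cell \emph{light} if it has fewer than $r$ training points. As $2\le r\le N$, singletons are light and the root is not. So the light cells whose parents are not light partition the pool.

Let $Q$ be such a cell, of height $h$, and let $y$ be the center of its parent. The parent has at least $r$ training points and lies within $4\cdot2^h$ of $y$. The $r$ nearest neighbors of any $z_t\in Q$ are therefore within $8\cdot2^h$ of $z_t$ and within $12\cdot2^h$ of $y$. Their ancestors in $Y_h$ are within $14\cdot2^h$ of $y$, so they are on the list of $y$. Let $U_Q$ consist of the training points whose ancestor in $Y_h$ is on that list. By the doubling property, a point of $Y_h$ is on $O(1)$ lists and each cell has $O(1)$ children. Hence each training point lies in $U_Q$ for $O(b+1)$ cells $Q$. Cut the validation points of $Q$ into as few groups of size at most $\lceil rM/N\rceil$ as possible, and give each group the set $U_Q$. This is an $r$-cover, built in the stated time.

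It remains to bound the number of groups per cell. Let a cell $Q$ contain $N_Q$ training and $M_Q$ validation points. Put $\mu=\E N_Q$, so that $\E M_Q=\mu M/N$. Let $\lambda=\ln(2(b+2)n^3)$. Chernoff bounds hold for sampling without replacement \cite{hoeffding}, so each of the inequalities
\[
\mu\le\max(2N_Q,8\lambda),\qquad M_Q\le2\mu M/N+\lambda
\]
fails with probability at most $e^{-\lambda}$. There are at most $(b+2)n$ cells, so both hold for all cells with probability at least $1-n^{-2}$. Every light cell then has $M_Q\le(4r+16\lambda)M/N+\lambda=O(\lambda\lceil rM/N\rceil)$, and thus $\omega=O((b+1)\lambda)$. Since $\omega\le n$ always, $\E\omega^2=\tO(1)$.
\end{proof}

For the next two lemmas, fix a level and a group $G$. For $t,t'\in G$, let $p(t,t')$ be the probability that $z_t$ and $z_{t'}$ have different nearest neighbors in a random set $R\subseteq U_G$ with sampling rate $1/r$. An empty $R$ counts as agreement.

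\begin{lemma}\label{lem:stable}
For all $t,t'\in G$ and $a\in[0,1]^N$, we have $\norm{\Delta(\pi_t,a)-\Delta(\pi_{t'},a)}_2^2\le1600\,p(t,t')/r$.
\end{lemma}

\begin{proof}
Write $\pi=\pi_t$ and $\pi'=\pi_{t'}$. Let $q_i=\min(\rk_t(i),r+1)$, $q'_i=\min(\rk_{t'}(i),r+1)$ and $F=\sum_i|q_i-q'_i|$. The vectors $q$ and $q'$ have the same sum, so $\sum_i(q'_i-q_i)_+=F/2$.

\textbf{Step 1: $p(t,t')\ge F/(10r^2)$.} Take $i$ with $D_i:=q'_i-q_i>0$. Then $q_i\le r$ and $D_i\le r$. The first $q'_i-1$ indices of $\pi'$ lie in $U_G$ and precede $i$ in $\pi'$. Only $q_i-1$ indices precede $i$ in $\pi$. So we can fix $D_i$ indices of $U_G$ that precede $i$ in $\pi'$ but not in $\pi$. Let $E_i$ be the event that $R$ contains $i$, at least one of these $D_i$ indices, and no predecessor of $i$ in $\pi$. Then
\[
\Pr[E_i]\ge\frac1r\Bigl(1-\frac1r\Bigr)^{r-1}\bigl(1-e^{-D_i/r}\bigr)\ge\frac{1-1/e}{e}\cdot\frac{D_i}{r^2}\ge\frac{D_i}{5r^2}.
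\]
On $E_i$, the nearest neighbor of $z_t$ in $R$ is $i$, and that of $z_{t'}$ is not. The events $E_i$ are therefore disjoint, and summing over $i$ proves the claim.

\textbf{Step 2: the squared distance is at most $160F/r^3$.} Let $w_\ell=1/(\ell(\ell-1))$ for $k<\ell\le r$, and $w_\ell=0$ otherwise. Then $w_\ell\le\gamma:=4/r^2$, and
\[
\Delta_i(\pi,a)-\Delta_i(\pi',a)=\Bigl(\sum_{\ell>q_i}-\sum_{\ell>q'_i}\Bigr)(a_i-a_{\pi(\ell)})w_\ell+\sum_{\ell>q'_i}(a_{\pi'(\ell)}-a_{\pi(\ell)})w_\ell .
\]
The first term is at most $\gamma|q_i-q'_i|$ in absolute value.

For the second, fix $\ell\le r$. Suppose that exactly $\nu$ of the first $\ell$ indices of $\pi$ are not among the first $\ell$ of $\pi'$. These indices have distinct values $q_i\le\ell$, and they have $q'_i\ge\ell+1$. Hence $F/2\ge1+\dots+\nu$, so $\nu\le\sqrt F$. It follows that $|\sum_{h\le\ell}(a_{\pi'(h)}-a_{\pi(h)})|\le\sqrt F$. The same sum over any subinterval of $\{1,\dots,r\}$ is thus at most $2\sqrt F$ in absolute value. The weights $w_\ell$ decrease on $\max(k,q'_i)<\ell\le r$, so summation by parts bounds the second term by $2\gamma\sqrt F$. That term vanishes unless $q'_i<r$, which holds for fewer than $r$ indices.

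Using $|q_i-q'_i|\le r$, the squared distance is at most $2\gamma^2rF+8\gamma^2rF=160F/r^3$. Step 1 finishes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
For integer features in $\R^d$, at most $(1+X)^d$ signatures occur in $G$, where $X=\sum_{h=1}^m|R_h|$.
\end{lemma}

\begin{proof}
We use a standard consequence of Helly's theorem \cite[Section 8.1]{lectures}. The case $X=0$ is trivial. For $i\in R_h$, let $V_{h,i}$ be the convex hull of the points $z_t$, $t\in G$, whose nearest neighbor in $R_h$ is $i$. On $V_{h,i}$ we have $f_i<f_{i'}$ for all other $i'\in R_h$. So for fixed $h$ these compact convex sets are disjoint.

A signature that occurs selects one set $V_{h,i}$ for each nonempty $R_h$, and the selected sets intersect. Let $o$ be the lexicographically least point of their intersection. By disjointness, $o$ determines the signature. The set $W$ of points lexicographically smaller than $o$ is convex and misses the intersection. By Helly's theorem, some subfamily of at most $d+1$ sets, taken from $W$ and the selected sets, has no common point. It must include $W$, because the other sets all contain $o$. Hence $o$ is the least point of an intersection of at most $d$ of the $X$ sets $V_{h,i}$. There are at most $(1+X)^d$ such intersections.
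\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Build covers by Lemma~\ref{lem:cover}. Use (i) for part (a) with $d\le2$, and (ii) otherwise. Note that (ii) applies to $\{0,\dots,2^b\}^d$, with $b$ increased by a constant. Compute the largest overhead $\omega\ge1$ for part (a), or the largest depth $\omega$ for part (b). Run Algorithm~\ref{alg} with $s$ as chosen below.

\textbf{Unbiasedness.} Condition on all the sets $R_h$. The updates of different blocks are then independent. By linearity of $\Delta$ in $a$, the update of block $B$ has mean $\frac1M\sum_{t\in B}\Delta(\pi_t,a^t)$. So the conditional mean of $\hphi$ is $\phi$, by \eqref{eq:levels}. The only random part of the update is
\[
Z_B=\frac{|B|}M\bigl(\Delta(\pi_\tau,a^\tau)-\Delta(\pi_u,a^\tau)\bigr).
\]
If $|G|\le s$, all blocks of $G$ are singletons and $Z_B=0$. If $|G|>s$, then $\lceil rM/N\rceil\ge2$, so $|G|\le2rM/N$. Every block then has $|B|\le2|G|/s$, and
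\begin{equation}\label{eq:blocks}
\sum_{B\subseteq G}\frac{|B|^2}{M^2}\le\frac{2|G|^2}{sM^2}\le\frac{8r^2}{sN^2}.
\end{equation}

\textbf{Error in part (a).} Let $p^*$ be the largest $p(t,t')$ over pairs in $G$ with equal signatures. A pair with $p(t,t')>x$ has equal signatures with probability at most $e^{-mx}$, so $\Pr[p^*>x]\le\min(1,M^2e^{-mx})$. For $m\ge1$, integration gives $\E p^*\le(1+2\ln M)/m$. For $m=0$ we use $p^*\le1$. In both cases,
\[
\E p^*\le\frac{2(1+2\ln M)}{m+1}\le\frac{2(1+2\ln M)\,|U_G|}{r\,s^{1/d}} .
\]
The indices $u$ and $\tau$ of a block have equal signatures. Lemma~\ref{lem:stable} and \eqref{eq:blocks} therefore give
\[
\E\sum_{B\subseteq G}\norm{Z_B}_2^2\le\frac{8r^2}{sN^2}\cdot\frac{1600\,\E p^*}{r}\le\frac{\kappa\,|U_G|}{N^2s^{1+1/d}},\qquad\kappa:=25600(1+2\ln M).
\]
Summing over groups and levels yields $\E\norm{\hphi-\phi}_2^2\le\kappa\omega L/(Ns^{1+1/d})$. This is at most $\eps^2/N$ for $s=\lceil(\kappa\omega L/\eps^2)^{d/(d+1)}\rceil$.

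\textbf{Time in part (a).} Consider one group. Since $|U_G|\ge r$, we have $m\le s^{1/d}$. The variable $X$ of Lemma~\ref{lem:count} is binomial with mean at most $s^{1/d}$. Its $h$th factorial moment is at most $s^{h/d}$, so $\E(1+X)^d=O(s)$.

Drawing the sets costs $O(m|U_G|)$. Computing and sorting the signatures costs $\tO(|G|(1+m+X))$. There are at most $s$ full blocks and at most $(1+X)^d$ smaller ones. A block costs $\tO(|U_G|+|B|)$, because the $i$th entry of $\sum_{t\in B}a^t$ is the number of labels in $B$ equal to $y_i$, and only $r$ entries are needed.

The expected cost of the group is thus $\tO(s|U_G|+s^{1/d}|G|)$. The total is
\[
\tO(\omega Ns+Ms^{1/d})=\tO\bigl(\omega^2(N\eps^{-2d/(d+1)}+M\eps^{-2/(d+1)})\bigr),
\]
and $\E\omega^2=\tO(1)$ by Lemma~\ref{lem:cover}.

\textbf{Part (b).} Fix $i$. By \eqref{eq:small}, the $i$th entry of $Z_B$ lies in an interval of length $4|B|/(Mr)$. It is zero unless $i\in U_G$ and $|G|>s$, which holds for at most $\omega$ groups per level. By \eqref{eq:blocks}, the squared lengths of the relevant intervals sum to at most $128\omega L/(sN^2)$. Hoeffding's inequality gives
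\[
\Pr\bigl[|\hphi_i-\phi_i|>\eps/N\bigr]\le2\exp\Bigl(-\frac{\eps^2s}{64\omega L}\Bigr).
\]
Take $s=\lceil64\omega L\eps^{-2}\ln(2N/\delta)\rceil$ and a union bound over $i$. As $m=0$, each group has at most $s$ blocks. The time is $\tO(M+\omega Ns)$, and Lemma~\ref{lem:cover} bounds its expectation as claimed.
\end{proof}

\subsection{Proof for Theorem \ref{thm:3sum}}

\begin{proof}
After a shift, the three sets are $A_1,A_2,A_3\subseteq\{0,\dots,U-1\}$ with $U=n^{O(1)}$. Let $W=100U$. We place $N=3n$ training points on the line:
\begin{itemize}
\item a \emph{left} point $8u$ with label 1 for each $u\in A_1$;
\item a \emph{right} point $2W+8w$ with label 2 for each $w\in A_2$;
\item a \emph{middle} point $W+4c+2$ with label 2 for each $c\in A_3$.
\end{itemize}
Consider the two validation sets $\{W+4c-1:c\in A_3\}$ and $\{W+4c+1:c\in A_3\}$, all with label 1. Every validation point ranks the $n$ middle points first. The order within the left points is the same for all validation points, and so is the order within the right points.

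By \eqref{eq:pair}, the total value of the left points for one validation point is a constant plus
\[
\sum_{w\in A_2}\frac{m_w}{r_w(r_w-1)},
\]
where $r_w$ is the rank of the right point $w$ and $m_w$ is the number of left points before it.

The left point $u$ precedes the right point $w$ exactly when the validation point is less than $W+4(u+w)$. So moving from $W+4c-1$ to $W+4c+1$ changes the term of $w$ exactly when $c-w\in A_1$. In that case $(m_w,r_w)$ changes from some $(m,r+1)$ to $(m-1,r)$, where $r\ge n+m\ge2m$. The term decreases by
\[
\frac{m}{(r+1)r}-\frac{m-1}{r(r-1)}=\frac{r+1-2m}{(r+1)r(r-1)}\ge N^{-3}.
\]
Now average over the $n$ validation points. If there is no solution, the left points have the same total value for both validation sets. Otherwise the totals differ by at least $3N^{-4}$. By Markov's inequality, two runs with expected $\ell_1$ error $N^{-5}$ distinguish these cases with probability $1-O(1/N)$.
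\end{proof}

\subsection{Proof for Theorem \ref{thm:probes}}

\begin{proof}[Proof of (a)]
Let $T=N\Lambda/\eps^2$ and $m_j=\lceil T/k_j\rceil$. If $m_j\ge M$, compute level $j$ of \eqref{eq:levels} exactly. Otherwise, average $\Delta^{(j)}(\pi_t,a^t)$ over $m_j$ independent uniform indices $t$. The result is unbiased.

A sampled level has $k_j>T/M\ge N/(M\eps^2)$. The $k_j$ are at most $N$ and double at every step but the last, and $L\le1+\log_2(N/K)$. So at most $\Lambda$ levels are sampled. By \eqref{eq:small}, each adds at most $1/(m_jk_j)\le1/T$ to the mean squared error. The total is at most $\Lambda/T=\eps^2/N$.

Level $j$ retrieves $\min(M,m_j)k_j\le T+N\le2T$ neighbors. Since $k_1+\dots+k_j\le3k_j$, the exact levels together retrieve at most $6T$. The total is at most $2T\Lambda+6T\le5N\Lambda^2/\eps^2$. It is also at most $M\sum_jk_j\le3NM$.
\end{proof}

\begin{proof}[Proof of (b)]
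We may assume $M\eps^2\ge300$. Otherwise we increase $\eps$ to $\sqrt{300/M}\le1/12$, for which the bound below is $\Omega(NM)$. Put
\[
X=\min(N/K,M\eps^2)\ge300,\qquad n=\lfloor N/3\rfloor,\qquad q_0=\lceil N/X\rceil .
\]
Then $K\le q_0\le2N/X$ and $q_0\ge N/(M\eps^2)$. For $q_0\le q\le n$, let $g(q)=\sum_{h=q}^n\frac1{2h(2h-1)}$, and let $g(q)=0$ for $q<q_0$. For $q\ge q_0$ we have $\frac14(\frac1q-\frac1{n+1})\le g(q)\le\frac1q$. As $(n+1)/q_0\ge X/6$,
\[
\Gamma:=\sum_qg(q)\ge\frac{\ln(X/6)-1}4\ge\frac{\ln X}8>0.7,\qquad\sum_qg(q)^2\le\frac2{q_0}.
\]
Set $\eta=8\eps/\Gamma<1$.

\textbf{A random instance.} All validation labels are 1. The training set has $n$ \emph{fillers} with label 2, $n$ pairs $\{(j,+1),(j,-1)\}$ with label 1, and at most two further points with label 1. Draw uniform signs $\theta_1,\dots,\theta_n$ and uniform permutations $\sigma_1,\dots,\sigma_M$ of $\{1,\dots,n\}$, all independently. Given these, draw independent signs $\xi_{t,j}$ with mean $\eta\theta_j$.

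In the ranking $\pi_t$, filler $q$ has rank $2q$. With $q=\sigma_t(j)$, pair $j$ occupies ranks $2q-1$ and $2n+q$. Its nearer member is $(j,\xi_{t,j})$ if $q\ge q_0$, and $(j,+1)$ otherwise. The further points come last.

These rankings are realized by taking $x_i$ to be the $i$th unit vector and $z_t=-(\rk_t(i))_{i\in\I}$. Indeed, $\norm{x_i-z_t}^2$ is then $2\rk_t(i)$ plus a number depending only on $N$. Given $\sigma=(\sigma_t)_t$, any probe can be answered by revealing at most one sign $\xi_{t,j}$.

\textbf{An accurate estimate reveals most of $\theta$.} In \eqref{eq:pair}, the two members of a pair have the same $\beta^t_i$. The sum is $0$ for the farther member, and it is $g(q)$ for the nearer one when $q\ge q_0$. Hence $\phi_{(j,+1)}-\phi_{(j,-1)}$ equals a function of $\sigma$ plus
\[
Z_j=\frac1M\sum_t\xi_{t,j}\,g(\sigma_t(j)).
\]
Given $\theta$, the variable $Z_j$ has mean $\eta\theta_j\Gamma/n=8\eps\theta_j/n$ and variance at most $2/(Mnq_0)\le\eps^2/n^2$.

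From $\hphi$ and $\sigma$ we obtain estimates $\widehat Z_j$ with $\sum_j\E|\widehat Z_j-Z_j|\le\eps$. Therefore $\sum_j\E|\widehat Z_j-8\eps\theta_j/n|\le2\eps$. Guess $\theta_j$ by the sign of $\widehat Z_j$. A wrong guess contributes at least $8\eps/n$ to this sum, so the expected fraction of wrong guesses is at most $1/4$.

\textbf{Each probe reveals little.} Suppose that the algorithm makes at most $P$ probes. We may assume $P\le nM$, and that exactly $P$ distinct signs are revealed. Let $Y$ be their sequence, let $\zeta$ be the algorithm's random seed, and let $h_2$ be the binary entropy. Given $\theta,\sigma,\zeta$ and the earlier answers, each new sign has entropy $h_2(\frac{1+\eta}2)\ge1-\eta^2$. So $I(\theta;Y\mid\sigma,\zeta)\le P\eta^2$.

On the other hand, Fano's inequality for each $\theta_j$ and the concavity of $h_2$ give $I(\theta;Y\mid\sigma,\zeta)\ge n(1-h_2(1/4))\ge n/6$. Thus $P\ge n\Gamma^2/(384\eps^2)=\Omega(N\Lambda^2/\eps^2)$.
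\end{proof}

\subsection{Proof for Theorem \ref{thm:lsh}}

\begin{proof}
Choose $c_0\in(1,c)$ with $1/c_0^2<\rho$. For any radius $R$, concatenating the hash functions of Andoni and Indyk \cite{ai} gives a family with evaluation time $dN^{o(1)}$ and the following properties. Pairs within distance $R$ collide with probability at least $N^{-1/c_0^2-o(1)}$. Pairs farther apart than $c_0R$ collide with probability at most $1/N$.

Use the radii $R_j=(c/c_0)^j$ for $0\le j\le J$, where $R_J\ge2^b\sqrt d$ and $J=O(b+\log(2d))$. For each radius, store the training points in $N^{1/c_0^2+o(1)}\ln(N^2M)$ independent tables. By a union bound, with probability at least $1-1/N$, every pair $(z_t,x_i)$ collides in some table for the least $j$ with $R_j\ge\norm{x_i-z_t}$.

Define $\tilde\pi_t$ as follows. For $j=0,\dots,J$, scan the buckets of $z_t$ for radius $R_j$ in a fixed order. List each point that is within $c_0R_j$ and is not yet listed. At the end, append any remaining points by index.

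On the event above, a point listed at stage $j$ has distance at most $c_0R_j$, and every later point has distance greater than $R_jc_0/c$. For $j\ge1$ this is because all points within $R_{j-1}$ have already been listed. For $j=0$ it holds because all distances are at least $1$. So $\tilde\pi_t$ is $c$-approximate.

To obtain the first $r$ entries, stop the scan after $r$ points are listed. In each bucket, at most $r$ scanned points are within $c_0R_j$, and the expected number of farther points is at most $1$. The expected cost is therefore $\tO(d\log(2d)N^\rho r)$. Now apply Theorem~\ref{thm:probes}(a) to the orderings $\tilde\pi_t$. It chooses its lists independently of the tables, and their total length is $\tO(N/\eps^2)$. Building the tables also fits in the stated time.
\end{proof}

\subsection{Proof for Theorem \ref{thm:general}}

\begin{proof}
We split $\phi_i(v_t)$ according to whether $i$ has fewer than $K$ predecessors in the random order. The same decomposition appears in \cite[Proposition 1]{lp}. Let $T=2K^2(L+1)N/\eps^2$.

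\textbf{Fewer than $K$ predecessors.} Draw $t$ uniformly, and draw the first $K$ indices of a random order. Give these $K$ indices their marginal contributions, and give all others zero. This vector is unbiased for the first part of $\phi$, has squared norm at most $K$, and takes $K+1$ evaluations. The average of $\lceil T/K\rceil$ independent copies has mean squared error at most $K^2/T$.

\textbf{At least $K$ predecessors.} Now $i$ changes the utility only if it displaces some neighbor $\pi_t(\ell)$ with $\ell>K$. Let $A\ni i$ be the new neighbor set, which is a $K$-subset of $\{\pi_t(1),\dots,\pi_t(\ell-1)\}$. The pair $(\ell,A)$ arises exactly when the predecessors of $i$ among the $\ell$ nearest points form the set $A_i=(A\setminus\{i\})\cup\{\pi_t(\ell)\}$. This has probability $K!\,(\ell-K-1)!/\ell!=\frac1\ell\binom{\ell-1}K^{-1}$. The second part of $\phi(v_t)$ is therefore
\[
\sum_{\ell=K+1}^N\frac1\ell\,\E_A\,w(t,\ell,A),\qquad w_i(t,\ell,A)=\ind[i\in A]\,\bigl(v_t(A)-v_t(A_i)\bigr),
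\]
where $A$ is uniform.

Let $\mu^t$ be the part of this sum with $k<\ell\le r$, for a given level. It has at most $r$ nonzero entries, each of size at most $\sum_{\ell=k+1}^rK/(\ell(\ell-1))\le K/r$. So $\norm{\mu^t}_2^2\le K^2/r$. If $\ell$ is uniform in $\{k+1,\dots,r\}$, the vector $\frac{r-k}\ell w(t,\ell,A)$ has mean $\mu^t$ and squared norm at most $K$. The average of $\lceil r/K\rceil$ independent copies with the same $t$ thus has second moment at most $2K^2/r$. It takes $r$ probes and $O(r)$ evaluations. Averaging again over $m=\lceil T/r\rceil$ independent uniform indices $t$ gives mean squared error at most $2K^2/T$, at cost $O(T)$.

\textbf{Total.} The sum of all these independent estimates is unbiased, with mean squared error at most $2K^2(L+1)/T=\eps^2/N$. It takes $O((L+1)T)$ probes and evaluations.

For the running time, take an $r$-cover of overhead $\omega$ from Lemma~\ref{lem:cover}, and sort $U_G$ once for each distinct sampled $t\in G$. The expected total size of the sorted sets at one level is at most
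\[
\sum_G|G|\,|U_G|\min(1,m/M)\le\omega N\lceil rM/N\rceil\min(1,m/M)\le\omega\max(N,2mr)=O(\omega T).
\]
Since $\E\omega=\tO(1)$, the time bound follows.
\end{proof}

\end{document}
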